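# Totally Fair Load Balancing over Heterogeneous Exponential Servers, and Its Price

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider Load Balancing (LB) of a Poisson stream over $r$ first-come first-served exponential servers with rates $\mu_1\ge\dots\ge\mu_r$ and total spare capacity $\delta>0$. A dispatcher is *totally fair* if the entire long-run distribution of the response time is exactly the same at every server that it uses. The static split sought by the learning automaton of Yazidi *et al.* has this property. When it uses all the servers, however, its mean response time is $r/\delta$, whereas a pooled server achieves $1/\delta$. We prove that this loss is avoidable. For all rates and all stable loads, an explicit totally fair dispatcher has mean response time at most $1/\delta+24r/\mu_r$, and the same bound is attainable without knowing any rate. When $\mu_1/\mu_r$ is bounded, total fairness costs only a constant factor over the best unrestricted dispatcher, uniformly in the number of servers and the load. Under the same restriction, in large systems away from saturation, the optimal fair response time is essentially one mean service time of the slowest server that the load requires.**

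***Index Terms*—Fair Load Balancing, Response Time Distribution, Resource Pooling, Price of Fairness.**

## I. Introduction

A user of a replicated service does not choose the machine that handles her request. Yazidi, Hassan, Hammer and Oommen [1] asked for an LB scheme under which that choice has no bearing on her Quality of Service (QoS). They doubted that total fairness could be reached, and designed a Learning Automaton (LA) to approach it.

Their model has $r$ exponential servers, a Poisson stream of rate $\lambda$, and spare capacity $\delta=\sum_i\mu_i-\lambda$. At the equilibrium of their analysis, job-by-job random routing gives each server the spare capacity $\delta/r$. This does equalize the response times, and even their distributions. But it forgoes resource pooling, and the mean response time is $r/\delta$ instead of $1/\delta$.

Rules that react to the queue lengths recover the pooled delay in heavy traffic. For unequal servers, however, the known guarantees equalize the delays only in a scaling limit. Must one then choose between exact fairness and pooling? We show that one need not.

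### A. Distinctive Properties of the Solution

1. Fairness holds exactly, in the given finite system, and for the whole distribution. The mean, every percentile and the probability of missing any deadline agree across the servers.
2. The first construction starts from a closed-form stationary distribution with the desired marginals, and then produces a dispatcher that realizes it.
3. The second uses the fact that a geometric law is a mixture of the same law above a *floor* and below a *ceiling*. Pooling creates floors, and we cancel their effect exactly by occasional ceilings.

### B. Contributions of the Paper

Let $T^*$ be the infimum of the mean response time over totally fair dispatchers. All results assume Poisson arrivals, exponential service and $\delta>0$.

- For arbitrary rates, $1/\delta\le T^*\le 1/\delta+24r/\mu_r$ (Theorem 1). The additive price of total fairness thus stays bounded as the load approaches capacity.
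- If $\mu_1\le\kappa\mu_r$, then $T^*\le C(\kappa)(1/\delta+1/\mu_r)$, for every $r$ and every load (Theorem 2). This matches, up to a factor depending only on $\kappa$, a lower bound that holds for unfair dispatchers too.
- If $\mu_1\le\kappa\mu_r$, $r$ is large and $\delta\ge r^{3/4}\mu_1$, we bracket $T^*$ between the mean service times of two servers near the margin of use, up to a factor $1+o(1)$ (Theorem 3).
- The bound of Theorem 1 is attained by a dispatcher that knows only $r$ and observes only arrival and completion times (Theorem 4).

### C. Organization of the Paper

Section II reviews earlier work, and Section III collects the tools. Section IV contains the model, the constructions and the proofs. Section V gives examples, and Section VI concludes.

## II. Background and Related Work

The equilibrium of [1] is the equal-delay, or Wardrop, split. Haviv and Roughgarden [2] and Wu and Starobinski [3] showed that it can be $r$ times slower than the best static split.

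Foschini [4] established heavy-traffic pooling for shortest-expected-delay routing. Luo and Zubeldia [5] recently proved, in discrete time, heavy-traffic optimality and limiting queue-length laws for a broad class of rules on heterogeneous servers. With a suitable scaling of the queues, their results equalize the delays to leading order as $\delta\to0$ with $r$ fixed. They do not give equality at a fixed load.

Another line of work seeks fairness *towards the servers*, by dividing the idle time [6], [7]. Achievable marginals have been studied for product-form networks [8]. We know of no earlier result that combines exactly equal response time distributions at unequal servers with pooled-order delay.

Several ingredients are borrowed. Describing a policy by its stationary flows goes back to Manne [9]. The picture of a common level plus independent geometric excesses was suggested by the rank-based diffusions of [10]. Priority to idle servers is the idea of Join-Idle-Queue [11]. The observation that the arrival rate to an *idle* server does not affect its response time law is used in [12]. Our drift estimates follow the method of [13], [14]. Learning unknown service rates was studied in [15], and learning between emptying times, with forced exploration, in [16].

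## III. Dispatchers and Stationary Queues

Each server works first-come first-served, and $x_i$ is the number of jobs at server $i$. A dispatcher assigns every job on arrival. It may randomize and use past arrival and completion times, and hence $x$, but it does not see service requirements. We write $M=\sum_i\mu_i$ and $\mathrm{Exp}(\beta)$ for the exponential law of rate $\beta$.

A *cycle* runs from an arrival to the empty system until the system next empties. A dispatcher is *regenerative* if it applies the same randomized rule afresh in every cycle, the rule depends only on the order of events, and the total response time of a cycle has finite mean. Long-run averages then exist almost surely. We denote time averages by $\mathbb P$ and $\mathbb E$.

**Lemma 1.** *Under a regenerative dispatcher, the long-run response time at a server $i$ that receives jobs has Laplace transform*
$$\frac{\sum_{n\ge1}\mathbb P(x_i=n)\,\zeta^n}{\mathbb P(x_i>0)},\qquad \zeta=\frac{\mu_i}{\mu_i+s}.$$
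*In particular, it is $\mathrm{Exp}(\beta)$ if $\mathbb P(x_i=n)\propto(1-\beta/\mu_i)^n$ for $n\ge1$.*

*Proof.* Upcrossings and downcrossings balance, so jobs join in position $n$ at rate $\mu_i\mathbb P(x_i=n)$. Such a job waits for $n$ independent $\mathrm{Exp}(\mu_i)$ services. □

We identify an array $f$ on $\mathbb Z_+^r$ with the series $\sum_xf(x)\zeta^x$, and set $f=0$ outside $\mathbb Z_+^r$. For $x\in\mathbb Z_+^r$, put
$$(U_if)(x)=f(x+e_i),\qquad Hf=\lambda f-\sum_i\mu_iU_if .$$

**Lemma 2.** *Let $\pi$ be positive and summable. Suppose that arrays $J_i$ satisfy*
$$\sum_iJ_i=H\pi,\qquad\sum_i(1-\zeta_i)J_i=0,\qquad y_i:=\mu_iU_i\pi+J_i>0 .$$
*If an arrival in state $x$ is sent to server $i$ with probability $y_i(x)/(\lambda\pi(x))$, then the queues are positive recurrent, with stationary law proportional to $\pi$.*

*Proof.* The first identity says that the probabilities sum to one. The net flow into the states is $\sum_i(\zeta_i-1)y_i+\sum_i(1-\zeta_i)\mu_iU_i\pi$, which vanishes by the second. The chain is irreducible and has bounded rates. □

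We also use the standard drift criteria [17]. Consider a countable chain with bounded rates and generator $L$, in which one state is accessible from all others. If $F\ge0$ and $LF\le-1$ outside a finite set, the chain is positive recurrent. If it is positive recurrent and $LF\le-f+g$ with $F,f,g\ge0$, then $\mathbb Ef\le\mathbb Eg$.

## IV. Totally Fair Load Balancing Model

### A. Model

Let job $k$ be sent to server $i_k$ and have response time $T_k$. Let $\nu$ be a law with finite mean. A dispatcher is *totally fair with law $\nu$* if, for every server $i$ and every Lipschitz function $f$,
$$\frac1n\sum_{k\le n}\mathbf 1\{i_k=i\}\Big(f(T_k)-\int f\,d\nu\Big)\longrightarrow0\quad\text{almost surely.}$$
In the long run, the response time is then independent of the server. As in a Wardrop split, a server may be left unused.

We call $\nu$ *attainable* if some regenerative dispatcher is totally fair with law $\nu$. The quantity $T^*$ is the infimum of the mean of $\nu$ over all totally fair dispatchers.

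### B. Benchmarks

Let $k(u)$ be the least $k$ with $\mu_1+\dots+\mu_k\ge u$.

**Lemma 3.**

*(a) Every dispatcher has long-run mean response time at least $\max(1/\delta,1/\mu_1)$.*

*(b) $T^*\ge1/\mu_{k(\lambda)}$.*

*(c) Let $c_0$ solve $\sum_i(\mu_i-c_0)^+=\lambda$. Then $\mathrm{Exp}(c_0)$ is attainable. Moreover $c_0\ge\delta/r$, with equality if $\delta\le r\mu_r$.*

*Proof.* (a) The total queue dominates an $M/M/1$ queue with service rate $M$, and Little's law gives the bound $1/\delta$. A response time is at least a service time, which gives $1/\mu_1$.

(b) The servers whose share of the jobs does not tend to zero have total rate at least $\lambda$, since otherwise the backlog grows linearly. One of them therefore has rate at most $\mu_{k(\lambda)}$. The mean of $\nu$ is at least its mean service time.

(c) Send independent Poisson streams of rates $(\mu_i-c_0)^+$ to the servers, and apply Lemma 1. Finally, $\lambda\ge M-rc_0$, with equality when $c_0\le\mu_r$. □

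We call the dispatcher in (c) the *static split*. From now on, time is scaled so that $\mu_r=1$ in all constructions and proofs, unless stated otherwise. Both constructions use a parameter $\beta\in(0,1)$ with $\delta<r\beta$, and we put
$$z_i=1-\beta/\mu_i .$$

### C. Details of the Solution

*1) A closed-form stationary law.* Let $\varepsilon=1/24$ and $\beta=\varepsilon/r$, and suppose that $\delta<\varepsilon$. Define
$$\frac1c=\frac1\delta+\frac{r-1}M,\qquad p_i=\frac{\delta(\mu_i-c)}{cM},\qquad B=\frac M\delta .$$
Then $1\le\delta/c\le1+\varepsilon$ and $\sum_ip_i=1-\delta/M$.

For $A\subseteq[r]$, write $\zeta^A=\prod_{i\in A}\zeta_i$. Define positive numbers $Q_A$ by $Q_{[r]}=1$ and the downward recursion
$$\Big(\sum_{i\in A}\mu_i+(r-|A|)\beta-\delta\Big)Q_A=\sum_{i\notin A}\mu_iQ_{A\cup\{i\}},\qquad A\subsetneq[r].\tag{1}$$
The coefficient on the left is positive because $\delta<r\beta<1$. Put
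$$a=\sum_{A\subsetneq[r]}Q_A,\qquad a_i=\sum_{A\not\ni i}Q_A,\qquad\sigma_i=1-\frac{(r-1)\mu_i}M-\frac{a_i}{\sum_ja_j}.$$
Then $\sum_i\sigma_i=0$ and $-\mu_i\le\sigma_i\le1$. Hence $|\sigma_i|\le\mu_i$ and $\sum_i|\sigma_i|\le2r$. Finally, let
$$Q=\sum_{A\subsetneq[r]}Q_A\zeta^A,\qquad Z=\prod_i\frac1{1-z_i\zeta_i},\qquad P=\frac{\zeta^{[r]}Z}{1-\sum_ip_i\zeta_i},\qquad S=\sum_i\sigma_i\zeta_i .$$
The proposed stationary measure is
$$\pi=QZ+(1+S)P.\tag{2}$$

*2) Floors and ceilings.* A *configuration* consists of a set $\mathcal S$ of servers, each with an integer ceiling $K_i\ge1$, and a rule for spare traffic. For a server $j$ in the complement $\mathcal F$, the dispatcher records the queue as $x_j=m_j+\xi_j$, a *floor* plus a *background*. This is only bookkeeping, and the service order is unchanged. For $i\in\mathcal S$, put $m_i=x_i$.

**Algorithm 1** Dispatching in one configuration

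1. Each $i\in\mathcal S$ with $x_i<K_i$ receives jobs at the base rate $\mu_i-\beta$.
2. Each $j\in\mathcal F$ with $m_j=0$ receives jobs at the base rate $\mu_j-\beta$. These increase $\xi_j$.
3. The remaining *spare rate* $\Lambda$ is routed by a rule that depends only on $m$. A spare job either joins an empty server of $\mathcal S$ or increases a floor.
4. A completion at $j\in\mathcal F$ decreases $m_j$ if $m_j>0$, and decreases $\xi_j$ otherwise.

The base rates sum to at most $M-r\beta<\lambda$, so $\Lambda>0$. The vector $m$ is a Markov chain on its own. When it is positive recurrent, define, for $K\ge1$, the *demand* and the *supply*
$$\mathsf d_i(K)=\mathbf 1\{i\in\mathcal F\}\,\mathbb P(m_i=K+1)\,(z_i^{-K}-1),$$
$$\mathsf s_i(K)=\mathbf 1\{i\in\mathcal S,\,K_i=K\}\,\mathbb P(x_i>0).$$
For $i\in\mathcal S$, crossing balance gives $\mathbb P(x_i=1)\ge z_i\mathbb P(x_i=0)$. Therefore
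$$\mathbb P(x_i>0)\ge z_i/(1+z_i).\tag{3}$$

**Lemma 4.** *Suppose that, under some probability distribution on countably many positive recurrent configurations, the averages of $\mathsf d_i(K)$ and $\mathsf s_i(K)$ agree for all $i$ and $K$. Then $\mathrm{Exp}(\beta)$ is attainable.*

*Proof.* The background $\xi_j$ is an $M/M/1$ queue of load $z_j$ that is frozen while $m_j>0$. Its geometric law is invariant whether or not it is frozen. Hence, in stationarity, $\xi_j$ is geometric and independent of $m$.

Let $g_K(n)=z^n\mathbf 1\{n\le K\}/\sum_{l=1}^Kz^l$, where $z$ is the parameter of the server considered. For $n\ge1$ and $j\in\mathcal F$,
$$\mathbb P(x_j=n)=(1-z)z^n\,\mathbb E[z^{-m_j};m_j\le n]=(1-z)z^n\,\mathbb Ez^{-m_j}-\sum_K\mathsf d_j(K)g_K(n).$$
For $i\in\mathcal S$, spare jobs arrive only when $x_i=0$, so $\mathbb P(x_i=n)=\sum_K\mathsf s_i(K)g_K(n)$.

The average of $\mathbb Ez^{-m_j}$ is finite, because the average total demand equals the average total supply, which is at most one. After averaging, the terms in $g_K$ cancel, and every marginal is proportional to $z^n$ on $n\ge1$.

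To realize the average, draw a configuration at the start of each cycle. Give it a probability proportional to its weight divided by the mean time between its emptying epochs. Lemma 1 completes the proof. □

### D. Theoretical Analysis

**Theorem 1.** *For all rates with $\delta>0$, there is an attainable law with mean at most*
$$\frac1\delta+\frac{24r}{\mu_r}.$$
*If $\delta<\mu_r/24$, all servers are used, and the law has Laplace transform*
$$\frac\beta{\beta+s}\Big(1-w+\frac{wc}{c+s}\Big),\qquad w=\frac{cB}{\delta(a+B)}\in(0,1).\tag{4}$$

*Proof.* If $\delta\ge\varepsilon$, the static split has mean at most $r/\delta\le24r$. Assume that $\delta<\varepsilon$. We show that (2) has the required marginals and satisfies Lemma 2.

*a) The boundary weights.* Sum (1) over all proper subsets, and then over those containing $i$. This gives
$$\sum_{A\subsetneq[r]}\big((r-|A|)\beta-\delta\big)Q_A=M,$$
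$$\sum_{i\in A\subsetneq[r]}\big(\mu_i+(r-|A|)\beta-\delta\big)Q_A=M-\mu_i .$$
The second identity implies $a-a_i\le2M$. Together they yield
$$\beta\sum_ja_j=\delta(a+B),\qquad a\ge\frac M{\varepsilon-\delta},\qquad a_i\ge\frac M{2\varepsilon}.\tag{5}$$

*b) Fairness.* Set $\zeta_i=\zeta$ and all other variables equal to $1$ in (2). Up to a constant factor, the result is
$$\frac1{1-z_i\zeta}\Big[a_i+(a-a_i)\zeta+B\zeta\,\frac{c\,(1+\sigma_i(\zeta-1))}{\mu_i-(\mu_i-c)\zeta}\Big].$$
Subtract the constant term $a_i$ and put $\zeta=\mu_i/(\mu_i+s)$. With $t_i=(1-\sigma_i)c/\mu_i$, we obtain
$$\frac{\mu_i}{\beta+s}\Big[a-\frac{a_i\beta}{\mu_i}+Bt_i+B(1-t_i)\frac c{c+s}\Big].$$
At $s=0$ the bracket equals $n_i=a+B-a_i\beta/\mu_i$. The definitions of $\sigma_i$ and $c$, together with (5), give $B(1-t_i)=wn_i$. The normalized transform is therefore (4), for every $i$. Its mean is $1/\beta+w/c<24r+1/\delta$.

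*c) The flows.* We have $U_i(\zeta^AZ)=\zeta^{A\setminus\{i\}}Z$ for $i\in A$, and $U_i(\zeta^AZ)=z_i\zeta^AZ$ otherwise. So (1) says that
$$H(QZ)=\sum_i\mu_i\zeta^{[r]\setminus\{i\}}Z .$$
Since $P$ is divisible by every $\zeta_i$, we also have $U_iP=P/\zeta_i$. Put
$$D=\sum_i\mu_i(1-\zeta_i)U_iP,\qquad h=HP=-\delta P-D .$$
Then $H(SP)=Sh$. Define $J_i=J_i'+J_i''$, where
$$J_i'=\mu_i(U_iP)\sum_jp_j(1-\zeta_j)-p_iD=\mu_i\zeta^{[r]\setminus\{i\}}Z-\frac\delta M\mu_iU_iP-p_iD,$$
$$J_i''=\sigma_i\Big(1-\sum_j\frac{\mu_j}M\zeta_j\Big)h+\frac{\mu_i}MSh .$$
The first expression for $J_i'$ shows that $\sum_i(1-\zeta_i)J_i'=0$. The second shows that $\sum_iJ_i'=H(QZ)+h$. Since $\sum_i(1-\zeta_i)\sigma_i=-S$, we also have $\sum_i(1-\zeta_i)J_i''=0$ and $\sum_iJ_i''=Sh$. Both identities of Lemma 2 hold.

*d) A gradient estimate.* Let $\pi^0=QZ+P$. This array is positive and summable. It is $Z$ times a nonnegative array, so
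$$\pi^0(x+e_j)\ge(1-\varepsilon)\pi^0(x).\tag{6}$$
We claim that, coefficient by coefficient,
$$|D|\le3\varepsilon\pi^0,\qquad|h|\le3\varepsilon\pi^0,\qquad|SP|\le4\varepsilon\pi^0.\tag{7}$$
All three arrays vanish at points with two or more zero coordinates. So let $x$ have at most one.

Put $q_j=p_j/z_j$. Then
$$q_j\ge(1-\varepsilon)\frac{\mu_j}M,\qquad\sum_jq_j-1\le\sum_j\frac{p_j\beta}{\mu_j-\beta}\le\frac{2\varepsilon}M .$$
It follows that $1-\sum_{l\ne j}q_l\ge(1-3\varepsilon)\mu_j/M$.

Give a lattice step $e_j$ the weight $q_j$. Let $v(x)$ be the total weight of the increasing paths that start at $\mathbf 1=(1,\dots,1)$ and stay at or below $x$, including the path with no steps. Thus $v(x)=0$ unless $x\ge\mathbf 1$. Expanding $P$ gives $P(x)=z^{x-\mathbf 1}v(x)$.

For $x\ge\mathbf 1$, the paths whose last step leaves this box in direction $j$ have weight $E_j=q_j(v(x)-v(x-e_j))$. Appending one step to every path in the box shows that
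$$\sum_jE_j=1+\Big(\sum_jq_j-1\Big)v(x)\le1+\frac{2\varepsilon}Mv(x).$$
A path counted by $v(x+e_j)$ but not by $v(x)$ leaves the box in direction $j$, and takes no further step in that direction. Hence
$$v(x+e_j)-v(x)\le\frac{E_j}{1-\sum_{l\ne j}q_l}.$$
Consequently,
$$\sum_j\mu_j\big(v(x+e_j)-v(x)\big)\le\frac{M+2\varepsilon v(x)}{1-3\varepsilon},\qquad\sum_j\mu_j\big(v(x)-v(x-e_j)\big)\le\frac{M+2\varepsilon v(x)}{1-\varepsilon}.\tag{8}$$
These bounds also hold if exactly one coordinate $x_j$ is zero. In that case the only nonzero term is $\mu_jv(x+e_j)$, and $v(x+e_j)\le1/(1-\sum_{l\ne j}q_l)$.

Choose $j$ so that all other coordinates of $x$ are positive. Then $(QZ)(x)\ge a_jz^x$, and $\prod_iz_i\ge1-\varepsilon$. By (5),
$$z^{x-\mathbf 1}\big(M+2\varepsilon v(x)\big)\le\frac{2\varepsilon}{1-\varepsilon}\pi^0(x).\tag{9}$$
Now
$$D(x)=z^{x-\mathbf 1}\sum_j\mu_jz_j\big(v(x+e_j)-v(x)\big)-\varepsilon P(x).$$
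By (8) and (9), the first term lies in $[0,3\varepsilon\pi^0(x)]$. Since $\delta<\varepsilon$, this proves the bounds on $D$ and $h$.

Next, $(SP)(x)=\sum_j\sigma_j(P(x-e_j)-P(x))$ and $|\sigma_j|\le\mu_j$. Therefore
$$|(SP)(x)|\le\frac{z^{x-\mathbf 1}}{1-\varepsilon}\Big[\sum_j\mu_j\big(v(x)-v(x-e_j)\big)+\varepsilon v(x)\Big]\le\Big(\frac2{(1-\varepsilon)^3}+\frac1{1-\varepsilon}\Big)\varepsilon\pi^0(x).$$
This proves (7).

*e) Positivity.* By (7), $\pi\ge(1-4\varepsilon)\pi^0>0$. Using (6), (7), $|\sigma_i|\le\mu_i$ and $\sum_j|\sigma_j|\le2r\le2M$, we get
$$p_i|D(x)|+|J_i''(x)|\le\frac{15\varepsilon}{1-\varepsilon}\mu_i\pi^0(x).$$
Since $\delta/M\le\varepsilon$, it follows that
$$y_i(x)\ge\mu_i\pi^0(x+e_i)\Big(1-5\varepsilon-\frac{15\varepsilon}{(1-\varepsilon)^2}\Big)>0 .$$
Lemma 2 applies. The resulting dispatcher is regenerative because $\pi$ has exponential tails. Lemma 1 and part b) finish the proof. □

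Theorem 1 is within a constant factor of optimal when $\delta=O(\mu_r/r)$. To treat all other loads uniformly in $r$, we turn to floors and ceilings.

Assume that $\mu_1\le\kappa$, and let $C,C_1,C_2$ denote constants depending only on $\kappa$. Put
$$d=\min(\delta,1),\qquad\beta=\varepsilon d,\qquad\theta=\eta d/r,\qquad\gamma=\eta d/8 .$$
Here $\varepsilon$ is a new constant. We choose first $\eta$ small, then $\varepsilon$ small, then $r_0$ large, all depending only on $\kappa$. Assume that $\delta<r\beta$ and $rd\ge r_0$.

Spare jobs go to an empty server of $\mathcal S$ if there is one, and otherwise to a lowest floor. A configuration is *admissible* if
$$\sum_{i\in\mathcal S}\Big(1+\frac1{dK_i}\Big)\le\eta r.\tag{10}$$

**Lemma 5.** *Every admissible configuration is positive recurrent. With $X=\sum_{i\in\mathcal S}K_i$, it satisfies $\mathbb Ee^{2\gamma m_j}\le Ce^{4\theta X}$ for every $j\in\mathcal F$.*

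*Proof.* Let $N=\sum_im_i$ and $n=|\mathcal F|\ge r/2$. Let $I$ count all servers with $m_i=0$, and let $I_{\mathcal S}$ count those in $\mathcal S$. Then
$$LN=\Gamma-\delta,\qquad\Gamma=\beta(I-I_{\mathcal S})+\sum_{i\in\mathcal S:\,m_i=0}\mu_i\le\kappa r .$$
The total transition rate is at most $2\kappa r$. Call a state *sparse* if fewer than $n/2$ floors are at least $2$.

*a) Absorbing the idleness.* Let $\Delta=\sum_{i:m_i=1}\mu_i$, and let $\Delta_{\mathcal S}$ be the part of this sum over $\mathcal S$. We have $\Lambda\ge\sum_{j\in\mathcal F:m_j>0}\mu_j-\delta$. So in states that are not sparse,
$$\Lambda-\Delta\ge n/2-\delta-\kappa|\mathcal S|\ge r/4 .$$
In all states, $\Lambda-\Delta\ge-\kappa r$. The routing rule gives, for $g(u)=u(u+1)/2$,
$$Lg(I)\le\Delta-I(\Lambda-\Delta),\qquad Lg(I_{\mathcal S})\le\Delta_{\mathcal S}-I_{\mathcal S}(\Lambda-\Delta).$$

For $i\in\mathcal S$, put $k_i=\min(K_i,\lceil1/\beta\rceil)$ and $\chi_i=(k_i-\max(x_i,1))_+^2/k_i$. Checking the cases $x_i=0$, $x_i=1$, $1<x_i<K_i$ and $x_i=K_i$ gives
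$$L\chi_i\le-\mu_i\mathbf 1\{x_i=1\}+3\kappa/k_i+2\beta .$$
By (10), the sum $\chi=\sum_{i\in\mathcal S}\chi_i$ satisfies $\Delta_{\mathcal S}+L\chi\le C(\eta+\varepsilon)dr$. Define
$$V=N+\frac4r\big[\beta g(I)+\kappa g(I_{\mathcal S})+\kappa\chi\big].$$
Its jumps are bounded by $C$, and $N\le V\le N+8\kappa r+X$. Since $\Gamma\le\beta I+\kappa I_{\mathcal S}\le2\kappa\Gamma$, we obtain
$$LV\le-\delta+C(\eta+\varepsilon)d+C\Gamma\mathbf 1_{\rm sparse}.$$
The second-order term in $Le^{\theta V}$ is at most $C\theta^2re^{\theta V}$, and $\theta r=\eta d$. Therefore
$$Le^{\theta V}\le\theta e^{\theta V}\big(-\delta/2+C_1\Gamma\mathbf 1_{\rm sparse}\big).\tag{11}$$

*b) Keeping the floors level.* Let $\varphi(t)=e^t-1-t$ for $t\ge0$, and $\varphi(t)=0$ for $t<0$. For $j\in\mathcal F$, put $t_j=m_j-N/n-1$ and $\varphi_j=\varphi(t_j)$. Let $\Phi=\sum_j\varphi_j$.

A floor receives a job only when it is at most $N/n$. So every increase of $N$ changes $\varphi_j$ to $\varphi(t_j-1/n)$. Every decrease changes it to $\varphi(t_j+1/n)$, except for a completion at $j$, which changes it to
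$$\varphi(t_j+1/n-1)\le\varphi(t_j+1/n)/e .$$
The rate of decreases exceeds the rate of increases by at most $\delta$. On $[t-1,t+1]$, both $\varphi'$ and $\varphi''$ are at most $C(1+\varphi(t))$. Taylor's formula now gives
$$L\varphi_j\le-\frac{\varphi_j}2+\frac{C(1+\delta)}r(1+\varphi_j)\le-\frac{\varphi_j}4+\frac{C(1+\delta)}r,\tag{12}$$
because $(1+\delta)/r\le1/r_0+\varepsilon$. The same description shows that the rate-weighted sum of the absolute jumps of $\Phi$ is at most $C(r+\Phi)$.

Let $N_0=4X+C_2r/d$, with $C_2\ge8\kappa$. Consider a sparse state with $N>N_0$. The floors that are at least $2$ number fewer than $n/2$, and they hold at least $N-X-n$ jobs. As $\varphi(t)\ge t-1$,
$$\Phi\ge N-X-n-\frac n2\Big(\frac Nn+2\Big)\ge\frac{N_0}4 .$$
With $b=64C_1\kappa r/N_0$, it follows that in every state
$$C_1\Gamma\mathbf 1_{\rm sparse}\le C_1\Gamma\mathbf 1\{N\le N_0\}+b\Phi/16.\tag{13}$$

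*c) Combining the two estimates.* Put $W=e^{\theta V}(1+\theta b\Phi)$. The product rule, (11) and (12) give
$$\frac{LW}{\theta e^{\theta V}}\le-\frac\delta2(1+\theta b\Phi)+C_1\Gamma\mathbf 1_{\rm sparse}+b\Big[C_1\kappa\theta r\,\Phi-\frac\Phi4+C(1+\delta)+C\theta(r+\Phi)\Big].$$
Since $\theta r\le\eta$, the bracket is at most $-\Phi/8+C(1+\delta)$. Since $d(1+\delta)\le2\delta$, we can choose $C_2$ so large that $bC(1+\delta)\le\delta/4$. Also $V\le2N_0$ on the finite set $\{N\le N_0\}$. By (13),
$$LW\le-\frac{\theta\delta}4W+C_1\theta e^{2\theta N_0}\,\Gamma\,\mathbf 1\{N\le N_0\}.$$
The chain is thus positive recurrent, with $\mathbb EN<\infty$. Stationarity of $N$ gives $\mathbb E\Gamma=\delta$. Hence
$$\mathbb Ee^{\theta N}\le4C_1e^{2\theta N_0}\le Ce^{8\theta X}.$$
By (12), $\mathbb Ee^{m_j-N/n}\le C$. As $4\gamma\le1$ and $4\gamma/n\le\theta$, the Cauchy–Schwarz inequality gives the lemma. □

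**Theorem 2.** *For every $\kappa\ge1$ there is a constant $C(\kappa)$ with the following property. For every $r$, all rates with $\mu_1\le\kappa\mu_r$, and every load with $\delta>0$, some attainable law has mean at most*
$$C(\kappa)\Big(\frac1\delta+\frac1{\mu_r}\Big).$$
*Consequently, $T^*$ exceeds the optimal mean response time of unrestricted dispatchers by at most a factor depending only on $\kappa$.*

*Proof.* If $\delta\ge r\beta$, the static split has mean at most $1/(\varepsilon d)$. If $rd<r_0$, Theorem 1 gives a mean of at most $(1+24r_0)/d$. In the remaining case, we show that $\mathrm{Exp}(\beta)$ is attainable.

For a nonnegative sequence $q$, define
$$\|q\|=\sum_{K\ge1}q(K)\Big(1+\frac1{dK}\Big)e^{\gamma K}.$$
Let $\mathcal Q$ be the set of families $(q_i)_{i\in[r]}$ with $\|q_i\|\le\eta/4$ for all $i$. It is convex, and compact in $\ell^1$.

Given such a family, let each server $i$ independently draw the ceiling $K$ with probability $q_i(K)$, and no ceiling otherwise. If the outcome violates (10), replace it by the configuration with $\mathcal S=\emptyset$.

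Suppose that $i$ draws $K$. Its own term in (10) is at most $2/d\le\eta r/2$. By Markov's inequality, the other terms total at most $\eta r/2$ with probability at least $1/2$. By (3), the average supply is therefore $q_i(K)\bar s_i(K)$, where $\bar s_i(K)\ge1/6$ is a continuous function of the other sequences.

For the demand, $z_j^{-K}-1\le2\beta Ke^{2\beta K}$, and we may assume that $2\beta\le\gamma/2$. By Lemma 5, in every admissible configuration and for $j\in\mathcal F$,
$$\|\mathsf d_j\|\le2\beta\,\mathbb E\big[(m_j+1/d)e^{(\gamma+2\beta)m_j}\big]\le\frac{4\beta}\gamma\mathbb Ee^{2\gamma m_j}\le\frac{C\varepsilon}\eta e^{4\theta X}.$$
Since $4\theta\le\gamma$, convexity gives $e^{4\theta K}-1\le(4\theta/\gamma)e^{\gamma K}$. By independence, the average of $e^{4\theta X}$ is at most
$$\exp\Big(r\cdot\frac{4\theta}\gamma\cdot\frac\eta4\Big)=e^{8\eta}.$$
The average demand $\bar d_i$ thus satisfies $\|\bar d_i\|\le C\varepsilon/\eta\le\eta/24$, for $\varepsilon$ small.

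Hence $q_i(K)\mapsto\bar d_i(K)/\bar s_i(K)$ maps $\mathcal Q$ into itself. Each coordinate is continuous, being a ratio of averages of bounded functions of the configuration. The uniform exponential tails make the map continuous in $\ell^1$. By Schauder's theorem it has a fixed point, at which supply equals demand. Lemma 4 applies.

The last assertion follows from Lemma 3(a). □

**Theorem 3.** *Fix $\kappa\ge1$ and $\varepsilon>0$. For all sufficiently large $r$, if $\mu_1\le\kappa\mu_r$ and $\delta\ge r^{3/4}\mu_1$, then*
$$\frac1{\mu_{k(\lambda)}}\le T^*\le\frac{1+\varepsilon}{\mu_{k(\lambda+r^{3/4}\mu_1)}}.$$

*Proof.* The lower bound is Lemma 3(b). For the upper bound, keep only the first $k(\lambda+r^{3/4}\mu_1)$ servers. There are at least $r^{3/4}$ of them. After renaming their number $r$ and rescaling time, we have $\mu_r=1$ and $\delta\ge r^{3/4}$.

Put $\beta=1/(1+\varepsilon)$. If $\delta\ge r\beta$, the static split suffices. Otherwise we show that $\mathrm{Exp}(\beta)$ is attainable.

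Set aside $\lfloor\delta/(4\kappa)\rfloor$ *reserve* servers, and call the others *main* servers. We use only configurations in which $\mathcal S$ is empty or is one reserve server. A spare job goes to a main server with floor $0$, if there is one. Otherwise it raises the floor of a uniformly chosen reserve server outside $\mathcal S$. Main floors never exceed $1$, so they create no demand.

Let $I$ count the main servers with floor $0$. It increases at some rate $u\le\kappa r$, and it decreases at rate $\Lambda$ when it is positive. For $I\le\delta/4$,
$$\Lambda\le u+\beta I+\delta/4-\delta\le u-\delta/2 .$$
Put $\alpha=\delta/(4\kappa r)$ and $\tau=\alpha\delta/5\ge\sqrt r/(20\kappa)$. For $g=e^{-\alpha I}$ and $I\le\delta/4$,
$$Lg\le\big(1.1\kappa r\alpha^2-\alpha\delta/2\big)g\le-\tau g .$$
For $I>\delta/4$, we have $Lg\le\kappa re^{-\tau}$. Thus, in all states,
$$Lg\le-\tau\mathbf 1\{I=0\}+\kappa re^{-\tau}.\tag{14}$$

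A reserve floor $m_j$ increases at rate at most $b\mathbf 1\{I=0\}$, where $b=O(r^{1/4})$. In particular $b/\tau\to0$. Let $e^a=(2/(1-\beta))^2$ and
$$W_j=e^{am_j}\big(1+2be^ag/\tau\big).$$
For large $r$, the last factor is at most $2$. The first term of (14) then cancels the contribution of arrivals to $m_j$, and we get
$$LW_j\le-\tfrac14e^{am_j}+\tfrac12 .$$
Summing over $j$ proves positive recurrence. It also follows that $\mathbb Ee^{am_j}\le2$.

Flow balance and (14) give $\mathbb P(m_j>0)\le b\,\mathbb P(I=0)\le b\kappa re^{-\tau}/\tau$. By the Cauchy–Schwarz inequality,
$$\sum_{j,K}2^K\mathsf d_j(K)\le\sum_{j\text{ reserve},\,j\notin\mathcal S}\big(2\,\mathbb P(m_j>0)\big)^{1/2}\longrightarrow0,$$
uniformly over the configurations.

Give the configuration "$\mathcal S=\{i\}$, $K_i=K$" the probability $q_i(K)$, where $\sum_{i,K}2^Kq_i(K)\le1$. Give the remaining probability to $\mathcal S=\emptyset$. Map $q_i(K)$ to the average demand at $(i,K)$, divided by $\mathbb P(x_i>0)$ in that configuration. By (3), the divisor is at least $(1-\beta)/2$.

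For large $r$, this is a continuous map of a compact convex set into itself. At a fixed point, Lemma 4 applies. □

The dispatchers above are given the rates. The last theorem removes this knowledge.

**Theorem 4.** *Let $\Theta$ be an open set of parameter vectors $\vartheta=(\lambda,\mu_1,\dots,\mu_r)$, with the rates in any order and $\delta>0$. Suppose that $\nu_\vartheta$ is attainable at $\vartheta$, has finite moments of all orders, and is continuous in $\vartheta$ for the Wasserstein distance $W_1$. Then a single dispatcher, which is not told $\vartheta$, is totally fair with law $\nu_\vartheta$ for every $\vartheta\in\Theta$.*

*In particular, the bound of Theorem 1 is attained at every stable parameter vector by a dispatcher that knows only $r$.*

*Proof.* A *finite rule* of depth $t$ prescribes rational routing probabilities during the first $t$ events of a cycle, as functions of the preceding events. It then joins the shortest queue until the system empties. Enumerate these rules so that the $j$th has depth at most $j$.

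Under shortest-queue routing,
$$L\|x\|_2^2\le-\frac{2\delta}M\sum_i\mu_ix_i+2M .$$
So $\|x\|_2$ has bounded jumps and uniformly negative drift outside a finite set. By the exponential drift bound [13], the number of events needed to empty the system from $x$ has $p$th moment at most $C_p(1+\|x\|_2)^p$, locally uniformly in $\vartheta$.

For a finite rule $\phi$, let $e(\phi,\vartheta)$ be the supremum, over servers $i$ and $1$-Lipschitz functions $f$, of
$$\Big|\,\mathbf E\sum_{\text{jobs of one cycle sent to }i}\Big(f(T)-\int f\,d\nu_\vartheta\Big)\Big|,$$
where $\mathbf E$ is expectation over the cycle. The moment bound makes $e(\phi,\cdot)$ continuous.

We claim that $\inf_\phi e(\phi,\vartheta)=0$. A regenerative rule attaining $\nu_\vartheta$ has error zero. By Lemma 1, its queue lengths have all moments, so the expected sum of $(1+\|x\|_2)^p$ over the events of a cycle is finite. Both the part of the cycle after event $t$ and the cost of finishing by shortest-queue routing therefore vanish in expectation as $t\to\infty$. Rounding the finitely many probabilities proves the claim.

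When the cycle number $k$ is a perfect square, send the first job to the servers in rotation, and then use shortest-queue routing. Service times can be read off the arrival and completion times. By cycle $k$, each rate has at least order $\sqrt k$ samples. Hence, almost surely, the ball $\mathcal B_k$ of radius $k^{-1/8}$ around the empirical estimate contains $\vartheta$ for all large $k$.

In every other cycle, choose among the first $\lceil\log k\rceil$ finite rules one that minimizes $\sup_{\vartheta'\in\mathcal B_k}e(\phi,\vartheta')$. If $\mathcal B_k\not\subset\Theta$, use shortest-queue routing. By continuity and the claim, the errors of the chosen rules at $\vartheta$ tend to zero.

The cycle totals have conditional second moments at most polylogarithmic in $k$. The martingale strong law shows that the sum over the first $k$ cycles is $o(k)$. The exploration cycles, and any one unfinished cycle, also contribute $o(k)$. Every cycle contains a job, so the dispatcher is totally fair.

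It remains to check that the law in Theorem 1 is continuous in $\vartheta$. This is clear within each of the two cases. As $\delta\uparrow\min_i\mu_i/24$, (5) gives $a\to\infty$ and $w\to0$. So (4) tends to $\mathrm{Exp}(\beta)$, which is the law of the static split at that point. □

### E. Summary of the Theoretical Results

Theorem 1 identifies $T^*$ up to a bounded additive term when the servers are fixed and the load approaches capacity. For a bounded speed ratio, Theorem 3 locates $T^*$ in large systems away from saturation, and Theorem 2 gives its order in every regime. Theorem 4 shows that the first of these bounds needs no prior knowledge of the rates.

## V. Examples

The figures below follow from the theorems. No simulation is involved.

### A. The server sets of [1] near capacity

We use the two server sets of [1], at higher loads than in its experiments.

| Service rates | $\delta$ | Static split | Theorem 1 (upper bound) | Lower bound |
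|---|---|---|---|---|
| $50,\ 100/3,\ 25$ | $1/30$ | $90$ | $32.88$ | $30$ |
| five each of $50,\ 60,\ 80$ | $1/10$ | $150$ | $17.2$ | $10$ |

### B. A large system

Take equal numbers of servers of rates $50$, $60$ and $80$, loaded to $95\%$ of capacity. The static split has mean response time $6/19\approx0.316$, whatever the size of the system. By Theorem 3, $T^*\to1/50=0.02$ as $r\to\infty$.

### C. The role of the assumptions

The price in Theorem 2 must depend on $\kappa$. Take one server of rate $\kappa=K^2$, many servers of rate $1$, and $\lambda=\kappa(1+1/K)$. Lemma 3(b) gives $T^*\ge1$.

An unfair dispatcher can admit jobs to the fast server while it holds fewer than $K$, and send the rest to the slow servers in rotation. The admitted jobs have mean response time at most $1/K$. The rest form a fraction of at most $2/K$, and have mean response time at most $2$ if the slow servers are numerous enough. The price is thus at least $\sqrt\kappa/5$.

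The service distribution also matters. With constant job sizes, no regenerative dispatcher that uses two servers of different speeds is totally fair. A positive fraction of the jobs at the faster server find it empty, and these finish sooner than any job can at the slower one.

## VI. Conclusion

In the model of [1], the response time can be made exactly independent of the server without the $r$-fold delay of the static split. The remaining price is a load-independent additive term for any fixed set of servers. It is also at most a constant factor, for any number of servers whose speeds lie within a fixed ratio.

Our dispatchers are more elaborate than an LA. They track queue lengths, those of Theorems 2 and 3 come from a fixed-point argument, and we give no convergence rate in Theorem 4. We leave open whether $24r$ in Theorem 1 can be replaced by an absolute constant, and whether an automaton with $O(r)$ registers can attain these bounds.
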